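# Inferring common ancestors in Bayesian networks from arbitrarily many observed variables

Claude

*Autonomous unpublished manuscript*

Let $Y_1,\dots,Y_k$ be observed nodes of a Bayesian network of finite-valued variables, and suppose that no $Y_j$ takes any value with probability above $1/q$. Our main result is that $H(Y_1,\dots,Y_k)<\log q+\log 2$ forces a common ancestor of all $k$ nodes, provided that $q\ge3$, or that $q=2$ and the $Y_j$ are binary. The threshold does not depend on $k$, and it is optimal when $q$ is a power of two and $k>\log_2q$. For every $q\ge2$ we also show that all observed nodes descend from a set of roots whose size is at most exponential in $H(Y_1,\dots,Y_k)-\log q$. For fair bits, exponential growth is necessary. This refutes and replaces a linear bound stated by Moritz, Reichardt and Ay.

*Keywords:* Bayesian networks, common ancestors, information inequalities, min-entropy, causal inference

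*Classification:* 94A17, 62H22, 60G42

## 1. INTRODUCTION

Reichenbach's principle [9] infers a common cause from the dependence of two observations. Ay [2] and Steudel and Ay [10] extended it to $k$ observations by means of entropy. Their criterion becomes more demanding as $k$ grows. To certify a common ancestor of $k$ fair bits, it needs their joint entropy to be below $1+1/(k-1)$ bits.

Moritz, Reichardt and Ay [7] proposed to use the number of roots of the network instead. Their Theorem 4.3 implies that, in a binary network, fair bits have at least $\tau$ bits of joint entropy whenever $\tau$ roots are needed to reach all of them. This statement is false (Example 3.2), but it raises a natural question: *does the joint entropy bound the number of root causes at all, regardless of how many variables are observed?*

We show that it does, and we find the exact threshold for a single cause.

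1. Fair bits with less than two bits of joint entropy have a common ancestor. For arbitrary finite alphabets, variables that each have min-entropy at least $\log q$, with $q\ge3$, have a common ancestor if their joint entropy is below $\log(2q)$ (Theorem 4.4).
2. For $q\ge2$, the number of roots needed is at most exponential in the excess of the joint entropy over $\log q$, uniformly in $k$ and $q$ (Theorem 5.1). For binary variables with arbitrary marginals, this determines the order of the best bound on the mutual information $I_c$ in terms of the number of roots (Corollary 5.2).

The proofs reveal the nodes one at a time and follow the conditional distribution of the observations. Studying such a martingale through functions that are convex in certain directions is an idea from game theory, see Aumann and Hart [1]. Neyman [8] bounded its variation by the entropy, and we adapt this idea in inequalities (7) and (10). Our contribution is the choice of convex functions suited to the ancestral structure. The second result resembles Friedgut's junta theorem [5], with joint entropy in the role of total influence, but does not use it.

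Section 2 fixes the notation and Section 3 reviews the earlier criteria. Sections 4 and 5 contain the two results. Section 6 gives a distribution for which our criterion succeeds and the earlier ones fail.

## 2. PARTIALLY OBSERVED NETWORKS

**Bayesian networks.** Throughout, $X_1,\dots,X_n$ take finitely many values and factorize according to a directed acyclic graph $G$. Each node is then independent of its non-descendants given its parents [6]. A node counts as its own ancestor and descendant, and a *root* is a node without parents. The observed nodes form the vector $Y=(Y_1,\dots,Y_k)$. Its distribution $p$ is defined on the product $\mathcal Y$ of their alphabets.

**Entropy.** Logarithms are natural. We write $h$ for the binary entropy function and put
$$I_c=\frac1c\sum_{j=1}^kH(Y_j)-H(Y),\qquad c\ge1.$$
For real $q>1$, the observations are *$q$-spread* if $P(Y_j=z)\le1/q$ for all $j$ and $z$. Their *excess entropy* is then $H(Y)-\log q\ge0$. Variables uniform on $q$ values are $q$-spread. We will use the function
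$$J(x)=\log2-h\Big(\frac{1+x}2\Big)=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)},\qquad |x|\le1.$$

**Cover numbers.** A set $T$ of roots *covers* its observed descendants. Let $u(T)$ be the number of observed nodes that it does not cover, and put
$$\tau=\min\{|T|:u(T)=0\},\qquad \tau_c=\min_T\big(|T|+u(T)/c\big).$$
The observed nodes have a common ancestor if and only if $\tau=1$. Also $\tau_1=\tau$.

**Copying networks.** Let the roots in $T$ be fair bits. Let each of their other descendants copy a parent that descends from $T$, and let all remaining nodes be constant. This construction from [7] gives $H(Y)\le|T|\log2$ and makes every covered node a fair bit. Hence the supremum over binary networks on $G$ satisfies
$$\sup I_c\ge(k/c-\tau_c)\log2.\tag{1}$$

## 3. EARLIER CRITERIA FOR COMMON ANCESTORS

**The extended common cause principle.** The basic result is the following.

**Theorem 3.1** ([10, Theorem 10]). *Let $c$ be an integer with $1\le c<k$. If $I_c>0$, then some $c+1$ observed nodes have a common ancestor.*

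For uniform variables on $q$ values, this gives a common ancestor of all $k$ nodes when the excess entropy is below $(\log q)/(k-1)$. Theorem 4.4 is stronger as soon as $k>1+\log_2q$.

**Pairwise criteria.** Chaves et al. [4] bound $\sum_{i\ne j}I(Y_i;Y_j)$ in networks whose observed nodes have only latent parents. Centeno et al. [3] bound a sum of pair correlations of binary observations without a common ancestor, even in quantum networks. The noise tolerance of their bound tends to zero with $k$.

**Counting roots.** For $c=1$, Theorem 4.3(i) of [7] asserts that $I_1\le(k-r)\log2$ in binary networks. Here $r\ge\tau$ is the size of a greedily chosen cover. The next example contradicts this.

**Example 3.2.** Fix $1<q\le2$ and integers $t\ge2$, $w\ge1$. Take $w+t-1$ binary roots, each equal to $1$ with probability $\rho=1-q^{-1/w}$. For every set of $w$ roots, observe their logical OR. Then $P(Y_j=0)=1/q$, so the observations are $q$-spread. Moreover,
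$$\tau=t,\qquad H(Y)\le(w+t-1)\,h(\rho).$$
For $q=2$, $t=5$ and $w=8$, the observations are fair bits with $H(Y)<4.96\log2$. Thus $I_1>(k-\tau)\log2$. The induction in [7] needs an observed node that descends from the first root only, and here there is none.

The failure is exponential. Take $w=\lceil t\log t\rceil$, and use $\rho\le(\log q)/w$ and $h(\rho)\le\rho\log(e/\rho)$. As $t\to\infty$ with $q$ fixed,
$$H(Y)\le(1+o(1))\log q\cdot\log\tau.\tag{2}$$

## 4. ONE BIT OF EXCESS ENTROPY

Two examples show what a threshold independent of $k$ requires. In both there are $k$ binary roots, and $Y_j$ depends on all roots except the $j$-th. Thus there is no common ancestor.

First let $Y_j$ list the $k-1$ roots on which it depends. For large $k$ we can bias the roots so that $H(Y_j)=\log q$ and $H(Y)=\frac k{k-1}\log q$. So spreadness cannot be replaced by a lower bound on $H(Y_j)$.

Next let $k$ be even, let the roots be fair, and let $Y_j$ be the majority of its $k-1$ roots. The $Y_j$ all agree unless the $k$ roots are tied, which has probability $O(k^{-1/2})$. So a small probability of disagreement does not suffice either. We call this the *majority network*.

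We now turn to the general case. Each root partitions $\mathcal Y$ into *blocks*: two points lie in the same block if they agree in all coordinates that the root does not cover. A vector $v\in\mathbb R^{\mathcal Y}$ is *admissible* if, for some root, it sums to zero over each block of that root.

**Lemma 4.1.** *Let $\Phi$ be a continuous function on the distributions on $\mathcal Y$ that vanishes at all point masses. Suppose that $\Phi$ is smooth at strictly positive distributions, and that its second derivative there is nonnegative in every admissible direction. Then $\Phi(p)\le0$.*

*Proof.* Fix a root. The function $\Phi$ is convex on every set of distributions with prescribed probabilities for the blocks of that root. Indeed, mix a segment in such a set with the uniform distribution, apply the hypothesis, and let the mixing weight tend to zero.

Number the nodes so that parents precede children. Let $\pi_i$ be the conditional distribution of $Y$ given $X_1,\dots,X_i$. This is a martingale with $\pi_0=p$, and $\pi_n$ is a point mass.

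Choose a root that is an ancestor of $X_i$. The observed nodes that it does not cover are non-descendants of $X_i$. So are $X_1,\dots,X_{i-1}$, and these include the parents of $X_i$. Hence the uncovered nodes are jointly independent of $X_i$ given $X_1,\dots,X_{i-1}$. In other words, $\pi_i$ and $\pi_{i-1}$ give the same probabilities to the blocks of this root.

Jensen's inequality now gives $\mathbb E\,\Phi(\pi_{i-1})\le\mathbb E\,\Phi(\pi_i)$. Therefore $\Phi(p)\le\mathbb E\,\Phi(\pi_n)=0$. □

Our convex functions are built from shifted entropies. Let $\ell(x)=x\log x$ and $\Gamma(\omega)=\ell(\omega+1)-\ell(\omega)$. The function $\Gamma$ is increasing and concave, and $\omega\Gamma'(\omega)=\omega\log(1+1/\omega)$ is strictly increasing. For $\omega\ge0$ and $0\le x\le1$, put
$$F_\omega(x)=x\,\ell(\omega+1)+(1-x)\,\ell(\omega)-\ell(\omega+x),$$
and let $F_\infty=0$. Then $F_\omega(0)=F_\omega(1)=0$ and $F_\omega''(x)=-1/(\omega+x)$. Substitution gives
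$$F_{\theta x}(x)=-\ell(x)+x\big[\Gamma(\theta x)-\Gamma(\theta)\big].\tag{3}$$

The next lemma compares the likely values of $Y$ with the unlikely ones.

**Lemma 4.2.** *Suppose that $\tau\ge2$. Let $B\subseteq\mathcal Y$ be a set of points any two of which differ in every coordinate. Let the weights $\omega_y\in[0,\infty]$ satisfy*
$$\sum_{y\ne a,\ y_j=a_j}\omega_y\le\omega_a<\infty\qquad\text{for all }a\in B\text{ and all }j.$$
*Then*
$$\sum_{a\in B}F_{\omega_a}(1-p(a))\le\sum_{y\notin B}F_{\omega_y}(p(y)).$$

*Proof.* Let $\Phi(x)$ be the left side minus the right side, evaluated at a distribution $x$. It vanishes at point masses.

Let $v$ be admissible. Its root fails to cover some $Y_j$, so $v$ sums to zero on each set on which $y_j$ is constant. The sets $N_a=\{y\ne a:y_j=a_j\}$, for $a\in B$, are disjoint from each other and from $B$. By the Cauchy–Schwarz inequality,
$$v_a^2=\Big(\sum_{y\in N_a}v_y\Big)^2\le(\omega_a+1-x_a)\sum_{y\in N_a}\frac{v_y^2}{\omega_y+x_y}.$$
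Hence the second derivative
$$-\sum_{a\in B}\frac{v_a^2}{\omega_a+1-x_a}+\sum_{y\notin B}\frac{v_y^2}{\omega_y+x_y}$$
is nonnegative, and Lemma 4.1 applies. □

It remains to choose the weights.

**Lemma 4.3.** *Let $q\ge3$. There is a function $\omega:[0,\frac1{2q})\to[0,\infty)$ with the following properties.*

*(a) $\omega(0)=0$, and $\omega(x)/x$ is increasing.*

*(b) $F_{\omega(x)}(x)=-x\log(2qx)$.*

*(c) $F_{\omega(x)}(1-x')\ge x'\log(2qx')$, where $x'=1/q-x$.*

*Proof.* Let $0<x<1/(2q)$. The expression $\Gamma(\theta)-\Gamma(\theta x)$ decreases in $x$. As $\theta$ runs from $0$ to $\infty$, it increases strictly from $0$ to $\log(1/x)$. It therefore equals $\log(2q)$ at a unique $\theta=\theta(x)$, and $\theta(x)$ is increasing. Put $\omega(x)=x\theta(x)$ and $\omega(0)=0$. This gives (a), and (b) follows from (3).

For (c) we use the identric mean
$$\mathcal M(a,b)=\exp\int_0^1\log\big(a+t(b-a)\big)\,dt.$$
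As a geometric mean of linear functions, it is jointly concave. Write $\omega=\omega(x)$, $m=\mathcal M(\omega,\omega+1)$ and $\mu=m-\omega\in(0,1)$. Integration gives
$$F_\omega(x)=x\log\frac m{\mathcal M(\omega,\omega+x)},\qquad F_\omega(1-x')=x'\log\frac{\mathcal M(\omega+1-x',\omega+1)}m.\tag{4}$$

We first show that
$$\Big(1-\frac\mu{3m}\Big)(1-\mu)\ge\mu.\tag{5}$$
Put $z=m/(\omega+\frac12)$ and $\xi=1/(2\omega+1)\le1$. In these variables, (5) reads $(1-z)(1+5z)\ge\xi^2$. We have
$$\log z=\frac12\int_{-1}^1\log(1+\xi t)\,dt=-\sum_{i\ge1}\frac{\xi^{2i}}{2i(2i+1)}.$$
Thus $z$ lies between $2/e$, its value at $\xi=1$, and $1$. Since $3\cdot2^{i-1}\ge2i+1$, termwise comparison gives $3\log z\le\log(1-\xi^2/2)$. Consequently
$$\xi^2\le2(1-z^3)=(1-z)(2+2z+2z^2)\le(1-z)(1+5z),$$
where the last step uses $\frac12\le z\le1$. This proves (5).

Now write $2qx=1-\lambda$, so that $2qx'=1+\lambda$. By (b) and (4),
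$$\mathcal M(\omega,\omega+x)=(1-\lambda)m,$$
and this also holds for $x=0$. Concavity gives $\mathcal M(\omega,\omega+x)\ge(1-x)\omega+xm$. Hence $\lambda m\le(1-x)\mu$, and since $q\ge3$,
$$1-x'=1-x-\frac\lambda q\ge(1-x)\Big(1-\frac\mu{3m}\Big).$$
Using concavity again, and then (5), we obtain
$$\mathcal M(\omega+1-x',\omega+1)-m\ge(1-x')(1-\mu)\ge(1-x)\mu\ge\lambda m.$$
By (4), this is (c). □

We can now prove the main theorem.

**Theorem 4.4.** *Suppose that the observed nodes have no common ancestor.*

*(i) If they are $q$-spread for a real number $q\ge3$, then $H(Y)\ge\log(2q)$.*

*(ii) If they are fair bits, then $H(Y)\ge2\log2$.*

*(iii) For $q=2^b$ with an integer $b\ge1$, and for every $k\ge b+1$, these bounds are attained by uniform variables on $q$ values.*

*Proof.* For (iii), take $b+1$ fair binary roots. For $j\le b+1$, let $Y_j$ list all roots but the $j$-th. Let any further observed nodes copy $Y_1$.

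For (i), let $B=\{a:p(a)>1/(2q)\}$. By spreadness, any two points of $B$ differ in every coordinate. Put
$$\omega_y=\begin{cases}\omega(1/q-p(y))&\text{if }p(y)>1/(2q),\\ \infty&\text{if }p(y)=1/(2q),\\ \omega(p(y))&\text{if }p(y)<1/(2q).\end{cases}$$
For $a\in B$, the points $y\ne a$ with $y_j=a_j$ have total probability at most $1/q-p(a)<1/(2q)$. By Lemma 4.3(a), the weights therefore satisfy the hypothesis of Lemma 4.2. That lemma, together with (b) and (c), gives
$$\sum_{a\in B}p(a)\log(2qp(a))\le-\sum_{y\notin B}p(y)\log(2qp(y)).$$
This is (i).

For (ii), assume that $H(Y)<\log4$. Let $a,a'$ be the two most likely points, with probabilities $p_1\ge p_2$. Put
$$\sigma=p_1+p_2,\qquad\delta=1-\sigma,\qquad d=p_1-p_2.$$

*Step 1: the two points are complementary.* Since $p_1\le\frac12$,
$$H(Y)\ge-p_1\log p_1-(1-p_1)\log p_2\ge-\tfrac12\log(p_1p_2)\ge\log(2/\sigma).$$
Thus $\sigma>\frac12$, so $a$ and $a'$ differ in every coordinate. Every other point $y$ agrees with $a$ in some coordinate. Hence
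$$p(y)\le\tfrac12-p_1=(\delta-d)/2\qquad(y\ne a,a').\tag{6}$$
In particular, $d\le\delta$.

*Step 2: bounds on $\delta$ and $d$.* Let $\phi=1_{\{a\}}-1_{\{a'\}}$ and $\Phi(x)=2\operatorname{Var}_x\phi-H(x)$. For some $j$, an admissible $v$ sums to zero on both $\{y_j=a_j\}$ and $\{y_j=a'_j\}$. Therefore $|v_a|+|v_{a'}|\le\frac12\sum_y|v_y|$, and
$$4(v_a-v_{a'})^2\le\Big(\sum_y|v_y|\Big)^2\le\sum_y\frac{v_y^2}{x_y}.$$
This is the hypothesis of Lemma 4.1, so
$$H(Y)\ge2\operatorname{Var}_p\phi=2(\sigma-d^2).\tag{7}$$
It follows that $\delta+d^2>1-\log2>0.306$. As $d\le\delta$, we get $\delta>0.24$. Then (6) shows that $d<\delta$, and it gives
$$\begin{aligned}H(Y)&\ge-\ell(p_1)-\ell(p_2)-\delta\log\frac{\delta-d}2\\&=\log2+h(\delta)-\delta\log(1-d/\delta)-\sigma J(d/\sigma)\\&\ge\log2+h(\delta)+d.\end{aligned}$$
The last step compares the two power series, using $\delta<\sigma$. Since $h(0.24)>0.55$, we obtain $d<0.15$. Returning to $\delta+d^2>0.306$, we conclude that
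$$0.28<\delta<0.5,\qquad d<0.15.$$

*Step 3: the comparison.* Put
$$\kappa=1-2\delta,\qquad\omega=\delta^2/\kappa>\tfrac16,\qquad\theta=2\delta/\kappa,\qquad\varepsilon=d/\delta.$$
Apply Lemma 4.2 with $B=\{a,a'\}$, with $\omega_y=\theta p(y)$ outside $B$, and with
$$\omega_a=\theta(\tfrac12-p_1)=\omega(1-\varepsilon),\qquad\omega_{a'}=\theta(\tfrac12-p_2)=\omega(1+\varepsilon).$$
By (3) and (6),
$$F_{\omega(1-\varepsilon)}(1-p_1)+F_{\omega(1+\varepsilon)}(1-p_2)\le H(Y)+\ell(p_1)+\ell(p_2)+\delta\big[\Gamma(\omega(1-\varepsilon))-\Gamma(\theta)\big].\tag{8}$$

We reduce (8) to the case $d=0$ by three estimates.

- The function $F_\omega(x)$ is convex in $\omega$. For $x\ge\frac12$, we have $\partial_x\partial_\omega F_\omega(x)=\log(1+1/\omega)-1/(\omega+x)\ge0$. Taking tangent lines in $\omega$, and using $\frac12\le1-p_1\le1-p_2$, we see that the left side of (8) is at least $F_\omega(1-p_1)+F_\omega(1-p_2)$.
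- We have $\omega\Gamma'(\omega)\ge(\log7)/6>0.3$. By concavity, $\delta\,\Gamma(\omega(1-\varepsilon))\le\delta\,\Gamma(\omega)-0.3d$.
- Let $\Psi(x)=F_\omega(1-x)-\ell(x)$. On $[p_2,p_1]\subseteq[0.175,0.5]$ we have $|\Psi''(x)|\le1/(x(1-x))\le8$. Hence $\Psi(p_1)+\Psi(p_2)\ge2\Psi(\sigma/2)-2d^2$.

Since $2d^2\le0.3d$, these estimates turn (8) into
$$H(Y)\ge2\Psi(\sigma/2)+\delta\big[\Gamma(\theta)-\Gamma(\omega)\big].\tag{9}$$
Now $\omega+1=\sigma^2/\kappa$, $\ \theta+1=1/\kappa$ and $\omega+1-\sigma/2=\sigma/(2\kappa)$. The right side of (9) therefore equals
$$\ell\Big(\frac{\sigma^2}\kappa\Big)+\ell\Big(\frac{\delta^2}\kappa\Big)-2\ell\Big(\frac\sigma{2\kappa}\Big)-2\ell\Big(\frac\sigma2\Big)+\delta\,\ell\Big(\frac1\kappa\Big)-\delta\,\ell\Big(\frac{2\delta}\kappa\Big).$$
Expand the logarithms, using $\sigma+\delta=1$ and $\sigma-\delta=\kappa$. The coefficients of $\log\sigma$, $\log\delta$ and $\log\kappa$ vanish. The coefficient of $\log2$ is
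$$\sigma+(\sigma-2\delta^2)/\kappa=\sigma+1+\delta=2.$$
So $H(Y)\ge\log4$, a contradiction. □

For $k=2$, part (ii) is Reichenbach's principle for fair bits. Together with copying, it also shows that on every graph with $\tau=2$, the maximum of $I_1$ over networks with fair observed bits is exactly $(k-2)\log2$.

## 5. A BOUND ON THE COVER NUMBER

Above the threshold of one bit, the excess entropy still limits the number of roots that are needed.

**Theorem 5.1.** *Let $q>1$, and let the observations be $q$-spread with excess entropy $E=H(Y)-\log q$. Put $Q=q/(q-1)$ and $L=1+QE$. Then*
$$\tau\le5\,Q^{3/2}L^2e^L.$$

For $q\ge2$ we have $Q\le2$, so the bound is uniform in $q$ as well as in $k$. For $1<q\le2$, inequality (2) shows that the coefficient $Q$ of $E$ in the exponent cannot be lowered below $1/\log q$. The ratio of these two coefficients tends to $1$ as $q\to1$.

*Proof.* Let $\operatorname{dist}(y,y')$ be the least number of roots that cover all coordinates in which $y$ and $y'$ differ. This is a metric on $\mathcal Y$, and every block has diameter at most $1$.

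Put $s(y)=qp(y)\le1$, so that $E=\sum_yp(y)\log(1/s(y))$. Call $y$ *heavy* if $s(y)\ge e^{-L}$. By Markov's inequality, the heavy points have total probability
$$M\ge1-E/L=1/q+\gamma,\qquad\text{where }\gamma=1/(QL).$$
Let $R$ be the least integer greater than $2Q^{3/2}L^2$. Join two heavy points if their distance is at most $2R-1$. We claim that some component of this graph has probability greater than $1/q$.

Suppose not. For each component $C$, put
$$\phi_C=\max\big(R-\operatorname{dist}(\cdot,C),\,0\big),\qquad N_C=\{y:\phi_C(y)>0\}.$$
The sets $N_C$ are disjoint. The function $\phi_C$ equals $R$ on $C$. It vanishes on the other components, which have total probability at least $\gamma$. Thus
$$\operatorname{Var}_p\phi_C\ge R^2\gamma\,p(C).$$

For an upper bound on this variance, let $v$ be admissible. Subtract from $\phi_C$ its minimum on each block of the corresponding root. This does not change $\sum_y\phi_C(y)v_y$. The resulting function takes values in $[0,1]$ and vanishes outside $N_C$. Hence, for every strictly positive distribution $x$,
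$$\Big(\sum_y\phi_C(y)v_y\Big)^2\le\Big(\sum_{y\in N_C}|v_y|\Big)^2\le\big(1+qp(N_C)\big)\sum_{y\in N_C}\frac{v_y^2}{s(y)+x_y}.$$
So Lemma 4.1 applies to
$$\Phi(x)=\operatorname{Var}_x\phi_C-2\big(1+qp(N_C)\big)\sum_{y\in N_C}F_{s(y)}(x_y),$$
and it yields
$$\operatorname{Var}_p\phi_C\le2\big(1+qp(N_C)\big)\sum_{y\in N_C}F_{s(y)}(p(y)).\tag{10}$$

For $0<s\le1$, concavity gives
$$F_s(x)\le xF_s'(0)\le x\log(1+1/s)\le x\log(2/s).$$
Therefore $\sum_yF_{s(y)}(p(y))\le E+\log2\le L$. Divide (10) by $1+qp(N_C)$ and sum over the components. Using $q\le1/p(C)$ and then the Cauchy–Schwarz inequality, we get
$$2L\ge R^2\gamma\sum_C\frac{p(C)^2}{p(C)+p(N_C)}\ge R^2\gamma\,\frac{M^2}{M+1}\ge\frac{R^2\gamma^3}2.$$
This says that $R^2\le4Q^3L^4$, contrary to the choice of $R$. The claim follows.

In a component of probability greater than $1/q$, grow a tree one vertex at a time until its probability first exceeds $1/q$. Each vertex has probability at least $e^{-L}/q$, so the tree has at most $e^L$ edges. For each edge, choose at most $2R-1$ roots that cover the coordinates in which its endpoints differ. Let $T$ be the union of these sets.

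A coordinate not covered by $T$ would be constant on the tree. It would then take one value with probability greater than $1/q$, which is impossible. So $T$ covers all observed nodes, and
$$\tau\le(2R-1)e^L\le5\,Q^{3/2}L^2e^L.\qquad\square$$

We now return to the setting of [7], where all variables are binary and their marginals are unrestricted.

**Corollary 5.2.** *For every graph $G$, every set of $k$ observed nodes and every $c\ge1$, the supremum over binary networks on $G$ satisfies*
$$\Big(\frac12-o(1)\Big)\log\tau_c\ \le\ \frac kc\log2-\sup I_c\ \le\ \tau_c\log2.$$
*Here $o(1)$ tends to zero as $\tau_c\to\infty$, uniformly in $G$, $k$ and $c$. For no $c$ can the constant $\frac12$ be replaced by one larger than $\log2$.*

*Proof.* The right inequality is (1). For the left one, let $\beta_j=|1-2P(Y_j=1)|$ and
$$D=\frac kc\log2-I_c=H(Y)+\frac1c\sum_jJ(\beta_j).$$
Put $\beta=1/(D+2)$. Since $J(x)\ge x^2/2$, at most $2cD/\beta^2$ observed nodes have $\beta_j>\beta$. We leave these uncovered.

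The other observed nodes, if any, are $q$-spread with $q=2/(1+\beta)$, and their joint entropy is at most $D$. For them, Theorem 5.1 applies with $Q=2(D+2)/(D+1)\le4$ and $L\le2D+3$. Thus
$$\tau_c\le2D(D+2)^2+40(2D+3)^2e^{2D+3},$$
which gives the left inequality.

Finally, take Example 3.2 with $q=2$, and repeat every observed node $\lceil c\rceil$ times. Then $\tau_c=\tau$ and $D=H(Y)$, so (2) proves the last assertion. □

## 6. DISCRIMINATING BETWEEN CAUSAL HYPOTHESES

Theorem 4.4 can reject all graphs without a common ancestor even when no pairwise test can do so. Let $k=2^b$, and index the observations by $j\in\mathbb F_2^b$. Put
$$Y_j=U+\langle W,j\rangle\pmod 2,$$
where $U$ is a fair bit and $W\in\mathbb F_2^b$ is independent of $U$. The distribution of $W$ is a mixture of the uniform distribution, with weight $1/(2b)$, and the point mass at $0$.

The $Y_j$ are fair bits, and $H(Y)=\log2+H(W)$. For $b\ge5$ we therefore have
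$$\tfrac32\log2\le H(Y)\le\tfrac32\log2+h\big(\tfrac1{2b}\big)<2\log2.$$
By Theorem 4.4(ii), every network that produces this distribution contains a common ancestor of all $k$ observations. Theorem 3.1 does not detect this, because $I_{k-1}<0$.

Any two of the observations disagree with probability $1/(4b)$. In the majority network of Section 4, all pairs disagree with one common probability, which is $O(2^{-b/2})$. For large $b$, we can raise this probability to exactly $1/(4b)$ by flipping each output independently with a suitable probability. The resulting network has no common ancestor, yet it has the same pair marginals as $Y$. Hence no criterion based on pair marginals, including those of [3, 4], can detect the common ancestor.

## 7. CONCLUSION

For fair bits, and for $q$-spread variables with $q\ge3$, less than one bit of excess entropy forces a common ancestor, however many variables are observed. For $q\ge2$, bounded excess entropy forces a bounded cover by roots. In the worst case, the joint entropy of fair bits grows logarithmically with the cover number, rather than linearly as stated in [7].

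Three questions remain open here. We have not proved Theorem 4.4(i) for general alphabets with $2\le q<3$. We do not know whether $I_1>(k-2)\log2$ forces a common ancestor of biased bits. Finally, the optimal constant in Corollary 5.2 is only located between $\frac12$ and $\log2$.
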